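# The Minimum Storage of Lossy Private Read Update Write Under Repeated Writes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the databases in private read update write (PRUW) must store when reading and writing are allowed expected Hamming distortions $D_r$ and $D_w$. For independent uniform submodels and updates over $\mathbf F_q$, and an unlimited number of writes, we determine the answer. With $N$ databases, any $X$ of which must learn nothing, the minimum storage per model symbol is $\frac{N}{N-X}\Phi(D_r,D_w)$, for a function $\Phi$ given in closed form. This function equals Shannon's rate distortion function at $D_r$ exactly when $D_w\ge D_r$, and it equals the time sharing line when $D_w=0$. The converse covers nonlinear, randomized and time-varying schemes. For fixed $q$ and $D_r>0$ and small $D_w>0$, the limit is reached exactly after $\Theta(\log(1/D_w))$ writes per submodel. The same function gives the optimal reading cost in the limit of many submodels, provided that uploads do not depend on downloads, and that either $D_w\ge D_r$, or $D_w>0$ and $X/N$ is sufficiently close to one.

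## I. Introduction

In federated submodel learning (FSL), a model is split into submodels, and each user trains only the submodel that matches its data. Private read update write (PRUW) lets the user download this submodel and add an update to it, while the databases learn neither the index nor the update [2], [3]. Vithana and Ulukus [1] introduced separate distortion budgets $D_r$ and $D_w$ for the two phases. Their scheme multiplies the lossless reading cost by $1-D_r$ and the lossless writing cost by $1-D_w$. They optimize the two phases independently and give no converse. Their databases still hold the whole model, and the storage constrained schemes of [4] are lossless.

If every read is lossy, can the databases keep a compressed model? A model that never changes can be compressed to Shannon's rate $R(D_r)$. A model that is updated and compressed again, however, gains a new error at each write. The question is what compression can be sustained, and whether the writing budget helps.

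The closest results concern exact updates. Ancheta [5] showed that linear encoders of fair bits cannot beat time sharing, and Wu [6] recently extended this to biased bits. Streaming algorithms for long streams can be replaced by linear sketches [7]. Kallaugher and Price [8] preserve the space for deterministic algorithms that work on streams of all lengths. For randomized algorithms with modular updates, Hosseini, Lovett and Yaroslavtsev [9] lose a constant factor and need a number of vector updates proportional to the dimension. Lossy computation along a cascade is studied in [10], [11]. For a different source, Guo and Guo [12] ask whether a recursively updated memory can beat time sharing. None of these results allows the writer to distort its update.

In this work, we find the exact tradeoff for both budgets, under the model of Section II. Its proof needs only a number of writes that is independent of the size of the model.

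Our contributions are: 1) the minimum storage for an unlimited number of writes, for all budgets and collusion levels, including the non-colluding setting of [1]; 2) the order of the number of writes after which this minimum is reached, as $D_w\to0$; 3) the optimal reading cost for many submodels, when uploads do not depend on downloads and either $D_w\ge D_r$, or $D_w>0$ and the collusion level is high.

## II. Problem Formulation

There are $N$ databases and $M$ submodels $W_1^{[0]},\dots,W_M^{[0]}$, which are independent and uniform on $\mathbf F_q^L$. The initial storage $(S_1^{[0]},\dots,S_N^{[0]})$ is any randomized encoding of the submodels. The collusion levels satisfy $1\le T\le X<N$, and the setting of [1] is $X=T=1$. All messages take finitely many values.

At time $t$, a new user arrives with an index $\theta_t$, private randomness, and an update $\Delta^{[t]}$ that is uniform on $\mathbf F_q^L$. The randomness and the update are independent of each other and of the past.

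The user sends queries $Q_n^{[t]}$, generated from $\theta_t$ and its randomness. Database $n$ returns an answer $A_n^{[t]}$, which is a function of $Q_n^{[t]}$ and $S_n^{[t-1]}$ with length determined by the query. From its index, queries and answers, the user forms an estimate $\hat W^{[t]}$.

The user then chooses the uploaded version $\hat\Delta^{[t]}$ of its update and sends messages $U_n^{[t]}$. Database $n$ computes $S_n^{[t]}$ from $(S_n^{[t-1]},Q_n^{[t]},U_n^{[t]})$. The model becomes
$$W_{\theta_t}^{[t]}=W_{\theta_t}^{[t-1]}+\hat\Delta^{[t]},$$
with the other submodels unchanged. All maps may depend on $t$. The storage need not determine the model exactly.

*Distortion in the two phases:* With $d_H$ the Hamming distance divided by the length, we require
$$\mathbb E\,d_H(W_{\theta_t}^{[t-1]},\hat W^{[t]})\le D_r,\qquad \mathbb E\,d_H(\Delta^{[t]},\hat\Delta^{[t]})\le D_w .$$

*Security of submodels and updates:* The view of a database consists of its initial storage and all the messages it has received. The joint view of any $X$ databases must be independent of $(W_{1:M}^{[0]},\Delta^{[1:t]},\hat\Delta^{[1:t]})$. This is a joint form of the conditions in [1], and the scheme of [1] satisfies it for $X=1$.

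*Privacy of the submodel index:* The distribution of the joint view of any $T$ databases must not depend on the indices.

*Horizon:* A scheme has horizon $K\in\{0,1,\dots,\infty\}$ if these requirements hold for every finite index sequence that writes each submodel at most $K$ times and ends with an arbitrary read.

*Blind writes:* Writes are blind if $\hat\Delta^{[t]}$ and $U_{1:N}^{[t]}$ do not depend on the answers. The writes in [1] are blind.

The storage cost $C_S$ is the total number of $q$-ary symbols of memory kept by the databases between rounds, divided by $ML$. The reading cost $C_R$ is the largest expected number of symbols downloaded in a read, divided by $L$. Let $C_S^*(K)$ be the infimum of $C_S$ over all $L$ and all schemes with horizon $K$. Let $C_R^*(K)$ be the corresponding infimum of $C_R$ over schemes with blind writes. In each infimum, the other costs are unconstrained.

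## III. Main Results

Let $\bar D=1-1/q$. The rate distortion function of a uniform symbol is $R(x)=1-h_q(x)$ on $[0,\bar D]$, where
$$h_q(x)=x\log_q(q-1)-x\log_q x-(1-x)\log_q(1-x).$$
We assume throughout that $D_r<\bar D$, since guessing achieves distortion $\bar D$. Define
$$\lambda=1-\frac{(D_r-D_w)^+}{\bar D},\qquad d=\frac{\min\{D_r,D_w\}}{\lambda},\qquad \Phi(D_r,D_w)=\lambda R(d).\tag{1}$$
Then $0<\lambda\le1$, $0\le d<\bar D$ and $D_r=\lambda d+(1-\lambda)\bar D$.

Set $K_0=0$ if $D_w\ge D_r$, and $K_0=\infty$ if $0=D_w<D_r$. In the remaining case $0<D_w<D_r$, set
$$b=\frac{(q-1)(1-d)}{d},\qquad K_0=1+\Big\lceil\min\big\{b,\ \max\{9q+1,\,20\ln b\}\big\}\Big\rceil.\tag{2}$$
Here $1<b\le q/D_w$, so $K_0=O(q+\log(1/D_w))$.

**Theorem 1.** *For all $N,M,X,T$ as above and every $K\ge K_0$,*
$$C_S^*(K)=\frac{N}{N-X}\,\Phi(D_r,D_w).$$
*If $0=D_w<D_r$, then for fixed $q$ and $D_r$, as $K\to\infty$,*
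$$C_S^*(K)=\frac{N}{N-X}\Big(1-\frac{D_r}{\bar D}-O(Ke^{-K/20})\Big).$$

**Theorem 2.** *Suppose that $K_0<\infty$, $K\ge K_0$ and $N\ge(K_0+1)(N-X)$. With blind writes, the following hold. If $N\le X+T$, then*
$$C_R^*(K)=\frac{MN}{N-X}\,\Phi(D_r,D_w).$$
*If $N>X+T$, then*
$$\Big(1-\Big(\frac{T}{N-X}\Big)^{M}\Big)\frac{N\,\Phi(D_r,D_w)}{N-X-T}\ \le\ C_R^*(K)\ \le\ \frac{N\,\Phi(D_r,D_w)}{N-X-T}.$$

The next result shows that the logarithmic growth of $K_0$ is necessary in both theorems.

**Theorem 3.** *Fix $q$ and $0<D_r<\bar D$. Let $D_w>0$ be sufficiently small, and put $K_1=\frac{\bar D}{4}\log_q\frac1{D_w}$.*

1. *If $K+1\le K_1$, then $C_S^*(K)<\frac{N}{N-X}\Phi(D_r,D_w)$.*
2. *If $X=N-1$ and $N\le K_1$, then $C_R^*(\infty)<MN\,\Phi(D_r,D_w)$.*

**Remark 1.** Since $R$ is strictly convex and $R(\bar D)=0$, we have $\Phi>R(D_r)$ whenever $D_w<D_r$. Thus, compression at Shannon's rate can be sustained if and only if the writers are allowed at least as much distortion as the readers.

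**Remark 2.** Let $q=2$ and $D_r=0.2$. Then $\Phi=0.6$ for $D_w=0$, $\Phi\approx0.365$ for $D_w=0.1$, and $\Phi\approx0.278$ for $D_w\ge0.2$. In the middle case $K_0=8$, so eight writes per submodel require as much storage as infinitely many.

**Remark 3.** Under the hypotheses of Theorem 2, the optimal reading cost depends on the writing budget, even with unlimited storage. These hypotheses always hold when $D_w\ge D_r$. We do not determine the reading cost for $D_w<D_r$ at low collusion levels, which include $X=T=1$.

## IV. Overview of the Proposed Scheme and the Converse

The scheme quantizes a fraction $\lambda$ of each submodel with a linear covering code, and each user rounds its update to the same code. Sums of codewords are codewords, so the initial quantization error never grows. This uses equal amounts of the two budgets. The rest of the reading budget is spent by not storing the other symbols.

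For the converse, we condition on a sequence of storage contents, which leaves the updates independent. This conditioning, and the study of the resulting sum of independent variables, follow the approach of [9]. The new step is a sharp inequality for a single symbol. If the symbol is still predictable after many writes, then the storage carried information about the individual updates. Otherwise, the symbol contributes distortion close to $\bar D$. The inequality shows that no intermediate behavior beats a mixture of these two extremes.

## V. Proposed Scheme

### A. Compression of the Submodels and Updates

We use the following result [14]. For $0\le x<\bar D$, there are linear codes over $\mathbf F_q$ of length $\ell$, covering radius at most $x\ell$, and dimension $\ell R(x)+o(\ell)$.

Take such a code with $x=d$ and length $\lfloor\lambda L\rfloor$, and append a free coordinate if needed. This gives a code of length $\ell=\lceil\lambda L\rceil$, covering radius at most $\lambda dL$, and dimension $L\Phi+o(L)$. Let $G$ be its generator matrix. For $y\in\mathbf F_q^L$, choose $\pi(y)$ so that $\pi(y)G$ is a codeword nearest to $y_{1:\ell}$.

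*Storage:* The databases hold secret shares of vectors $u_1,\dots,u_M$, with $u_m^{[0]}=\pi(W_m^{[0]})$.

*Writing phase:* The user sets $\hat\Delta=(\pi(\Delta)G,\ \Delta_{\ell+1:L})$ and adds $\pi(\Delta)$ to $u_\theta$. The writing distortion is at most $\lambda d\le D_w$.

*Reading phase:* The user retrieves $u_\theta$ and outputs $(u_\theta G,0)$. By linearity,
$$W^{[t]}_{m,1:\ell}-u_m^{[t]}G=W^{[0]}_{m,1:\ell}-u_m^{[0]}G\qquad\text{for all }t.$$
The other symbols of the submodel are uniform. Hence the expected reading distortion is at most $\lambda d+(1-\lambda)\bar D=D_r$ at all times.

We give two standard linear sharings of the $u_m$. In both, we group symbols into elements of a fixed extension field that contains distinct constants $\alpha_1,\dots,\alpha_N,f_1,\dots,f_N$. Padding costs $o(L)$. All noise terms are independent and uniform.

To write, the user sends a fresh sharing of the $M$-tuple that has $\pi(\Delta)$ in position $\theta$ and zeros elsewhere. The databases add it to their storage. Any $X$ shares are uniform whatever is being shared, and $T\le X$. Thus the writes are secure, private and blind.

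The user also sends shares of $\Delta_{\ell+1:L}$ in the same way, so that the upload determines $\hat\Delta$. For Theorem 1, the databases discard these shares. For Theorem 2, they may instead add them to a sharing of $W_m^{[0]}-(u_m^{[0]}G,0)$. Therefore, Theorem 2 also holds if the storage is required to determine the model exactly.

### B. Case 1: Minimum Storage

We use ramp sharing [15]. For each block $v_1,\dots,v_{N-X}$ of symbols, database $n$ stores
$$\sum_{i=0}^{X-1}z_i\alpha_n^i+\sum_{j=1}^{N-X}v_j\alpha_n^{X-1+j}.$$
The reader downloads everything and interpolates. As $L\to\infty$, this gives $C_S=\frac{N}{N-X}\Phi$ and $C_R=\frac{MN}{N-X}\Phi$.

### C. Case 2: Minimum Reading Cost for $N>X+T$

We use cross subspace alignment [13]. A subpacket consists of $N-X-T$ symbols of each $u_m$. Let $\mathbf v_j$ be the vector of the $j$th symbols of $u_1,\dots,u_M$, and let $e_\theta$ be the $\theta$th unit vector. The storage and the queries are
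$$S_{n,j}=\frac{\mathbf v_j}{f_j-\alpha_n}+\sum_{i=0}^{X-1}\alpha_n^i\mathbf z_{j,i},\qquad Q_{n,j}=e_\theta+(f_j-\alpha_n)\sum_{i=0}^{T-1}\alpha_n^i\tilde{\mathbf z}_{j,i}.$$
Any $T$ queries are uniform. The answer $\sum_jS_{n,j}^{\top}Q_{n,j}$ equals $\sum_j v_{j,\theta}/(f_j-\alpha_n)$ plus a polynomial in $\alpha_n$ of degree less than $X+T$.

After multiplication by $\prod_j(f_j-\alpha_n)$, the answers are $N$ values of a polynomial of degree less than $N$. Its value at $f_j$ determines $v_{j,\theta}$. This gives $C_R=\frac{N}{N-X-T}\Phi$ and completes the upper bounds in Theorems 1 and 2.

### D. Few Writes or Few Databases: Proof of Theorem 3

Let $\lambda_0=1-D_r/\bar D\in(0,1)$. Since $\lambda\ge\lambda_0$, for small $D_w$ we have
$$\Phi(D_r,D_w)\ge\lambda_0R(D_w/\lambda_0)=\lambda_0-O\big(D_w\log(1/D_w)\big).\tag{3}$$
Put
$$\epsilon=\sqrt{D_w},\qquad \eta=\epsilon\log_q(1/\epsilon),\qquad \lambda'=\frac{\lambda_0}{1-\eta/2}.$$
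For small $D_w$, we have $\lambda'\le1$. Use the code of Section V-A with $(\lambda',\epsilon)$ in place of $(\lambda,d)$. Its dimension divided by $L$ tends to
$$\lambda'R(\epsilon)\le\lambda_0\frac{1-\eta}{1-\eta/2}\le\lambda_0(1-\eta/2)<\Phi,$$
where the last step follows from (3), because $D_w\log(1/D_w)=o(\eta)$.

Suppose that a submodel is a sum of at most $K_1$ vectors, and that the reader obtains the sum of their images under $\pi$. Since $K_1\epsilon=\bar D\eta/2$, its expected distortion is at most
$$\lambda'K_1\epsilon+(1-\lambda')\bar D=\bar D(1-\lambda_0)=D_r.$$

For part 1, use Case 1 with $\hat\Delta=\Delta$, retaining only the shares of $\pi(\Delta)$. The summands are the initial submodel and its at most $K$ updates.

For part 2, maintain $N$ additive shares of the exact model. Each database answers with the image under $\pi$ of each of its $M$ shares. The summands are the $N$ shares. ∎

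## VI. Converse

Entropies are in nats. We assume that $K_0<\infty$, and treat $K_0=\infty$ at the end of Section VI-B. A scheme with a longer horizon also has horizon $K_0$, so we take $K=K_0$.

### A. An Inequality for Sums of Distorted Symbols

For Lemmas 1 and 2, let $0<D_w<D_r$, and define
$$\beta=\ln b,\qquad \rho=\frac{b-1}{b+q-1},\qquad \phi(z)=\ln(1-\rho+\rho z),\qquad g=\phi(q),\qquad \mu=\frac{g}{\beta\bar D}.$$
Direct calculation gives $g=\ln(q(1-d))$ and
$$\phi(q)-\phi(0)=\beta,\qquad g=\beta-\ln\Big(1+\frac{b-1}{q}\Big)=R(d)\ln q+\beta d.\tag{4}$$
Concavity of the logarithm gives $\ln(1+\frac{b-1}q)\ge\beta/q$, so $\mu\le1$. Also,
$$g=-\ln\big(1-\bar D(1-1/b)\big)\ge\bar D(1-1/b),$$
so $1/\mu\le\frac{b\ln b}{b-1}\le1+\beta\le K$. Therefore, the weights
$$w_0=\mu,\qquad w_1=\dots=w_K=\frac{1-\mu}{K}\tag{5}$$
are nonnegative and nonincreasing, and they sum to one.

**Lemma 1.** *Let $Y$ have distribution $p$ on $\mathbf F_q$. Put $Z=qp(Y)$, $\nu=K-1$ and $a=(\mathbb EZ^{1/\nu})^\nu$. Then*
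$$\mathbb E\,\phi(Z)\ge g\,\frac{a-1}{q-1}.$$

*Proof.* We have $Z\le q$ and $\ln a\ge\mathbb E\ln Z=\ln q-H(Y)\ge0$. Hence $1\le a\le q$.

First suppose that $\nu\ge b$. The function
$$y\mapsto\phi(qy^\nu)=\ln(1-\rho)+\ln\big(1+(b-1)y^\nu\big)$$
is convex on $[0,1]$, since its second derivative has the sign of $\nu-1-(b-1)y^\nu$. Jensen's inequality gives $\mathbb E\phi(Z)\ge\phi(a)$. The claim follows because $\phi$ is concave, $\phi(1)=0$ and $\phi(q)=g$.

Now suppose that $\nu<b$. By (2), $b>\nu\ge\max\{9q+1,20\beta\}$. Thus $\rho>0.9$, and $\kappa=e^{\beta/\nu}$ satisfies
$$(eq)^{1/\nu}\le\kappa<1.052.$$
We will also use $\phi(z)\ge\rho\ln z$ and $\rho\ln q\le g\le\ln q$.

*The range $a\le\sqrt q$.* The function $\kappa z\ln z-\nu(z^{1+1/\nu}-z)$ vanishes at $z=1$. It is convex on $[0,q]$, since its second derivative is $(\kappa-(1+1/\nu)z^{1/\nu})/z\ge0$. Averaging it over the $q$ numbers $qp(x)$, whose mean is one, gives
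$$\kappa\,\mathbb E\ln Z\ge\nu(\mathbb EZ^{1/\nu}-1)\ge\ln a.$$
Hence $\mathbb E\phi(Z)\ge(\rho/\kappa)\ln a\ge0.85\ln a$. On the other hand, convexity of $e^x-1$ on $[0,\ln\sqrt q]$ gives
$$g\,\frac{a-1}{q-1}\le\frac{g}{\ln q}\cdot\frac{2\ln a}{\sqrt q+1}\le0.83\ln a.$$

*The range $a\ge\sqrt q$.* Put $\zeta=\ln(q/Z)\ge0$. Then
$$g-\phi(Z)=\ln\frac{b}{1+(b-1)e^{-\zeta}}\le\min\{\zeta,\beta\}\le\kappa\int_0^\zeta e^{-x/\nu}dx.$$
Taking expectations,
$$g-\mathbb E\phi(Z)\le\kappa\nu\big(1-(a/q)^{1/\nu}\big)\le1.052\ln(q/a).$$
Concavity of $1-e^{-x}$ on $[0,\ln\sqrt q]$ gives
$$g\,\frac{q-a}{q-1}\ge\frac{g}{\ln q}\cdot\frac{2\sqrt q}{\sqrt q+1}\ln(q/a)\ge1.054\ln(q/a).$$
These two bounds prove the claim. ∎

For a variable $Y$ on $\mathbf F_q$, write $\delta(Y)=\ln q-H(Y)$. Nonnegativity of relative entropy gives, for every real function $f$,
$$\delta(Y)\ge\mathbb Ef(Y)-\ln\Big(\frac1q\sum_xe^{f(x)}\Big).\tag{6}$$

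**Lemma 2.** *Let $Y_0,(Y_1,\hat Y_1),\dots,(Y_K,\hat Y_K)$ be independent, with arbitrary distributions and entries in $\mathbf F_q$. For every $c\in\mathbf F_q$,*
$$w_0\Big[\delta(Y_0)+\beta P\Big(Y_0+\sum_{k=1}^K\hat Y_k\ne c\Big)\Big]+\sum_{k=1}^Kw_k\big[\delta(Y_k)+\beta P(Y_k\ne\hat Y_k)\big]\ge g.$$

*Proof.* Let $p_k$ be the distribution of $\hat Y_k$, and let $p=p_1*\dots*p_K$. Write
$$p^*=\max_xp(x)=\frac{1-s}{q}+s,\qquad s\in[0,1].$$

*The reading term.* By convexity, $e^{\beta p(x)}\le1+p(x)(e^{\beta p^*}-1)/p^*$. Therefore,
$$\ln\Big(\frac1q\sum_xe^{\beta p(x)}\Big)\le F(p^*),\qquad\text{where } F(y)=\ln\Big(1+\frac1q\int_0^\beta e^{xy}dx\Big).$$
The function $F$ is convex by Hölder's inequality. Also, $F(1/q)=\beta/q$, and $F(1)=\beta-g$ by (4). Applying (6) with $f(x)=\beta p(c-x)$ gives
$$\delta(Y_0)+\beta P\Big(Y_0+\sum_k\hat Y_k\ne c\Big)\ge\beta-F(p^*)\ge(1-s)\beta\bar D+sg.\tag{7}$$

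*The writing terms.* Apply (6) to $Y_k$ with $f(x)=\phi(qp_k(x))$. Here $\frac1q\sum_xe^{f(x)}=1$, and any two values of $f$ differ by at most $\beta$, by (4). Together with Lemma 1, this gives
$$\delta(Y_k)+\beta P(Y_k\ne\hat Y_k)\ge\mathbb Ef(\hat Y_k)\ge g\,\frac{a_k-1}{q-1},\qquad a_k=q\|p_k\|_{K/(K-1)}^K.$$
The norms are taken with respect to counting measure. The reciprocals of the $K$ exponents sum to $K-1$. Young's convolution inequality and the inequality of arithmetic and geometric means therefore give
$$qp^*\le q\prod_{k=1}^K\|p_k\|_{K/(K-1)}=\prod_{k=1}^Ka_k^{1/K}\le\frac1K\sum_{k=1}^Ka_k.$$
Since $s=(qp^*-1)/(q-1)$, it follows that
$$\frac1K\sum_{k=1}^K\big[\delta(Y_k)+\beta P(Y_k\ne\hat Y_k)\big]\ge sg.\tag{8}$$

Add $\mu$ times (7) to $1-\mu$ times (8). The right side is $(1-s)\mu\beta\bar D+sg=g$. ∎

The next lemma also covers $D_w\ge D_r$, where $K=0$ and we set $w_0=1$.

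**Lemma 3.** *Let $Y_0,\dots,Y_K$ each be uniform on $\mathbf F_q^J$. Suppose that $Y_0,(Y_1,\hat Y_1),\dots,(Y_K,\hat Y_K)$ are conditionally independent given $V$. Suppose also that $\mathbb E\,d_H(Y_k,\hat Y_k)\le D_w$ for $k\ge1$, and that some function of $V$ estimates $Y_0+\sum_{k\ge1}\hat Y_k$ with expected distortion at most $D_r$. Then*
$$\sum_{k=0}^Kw_kI(Y_k;V)\ge J\,\Phi(D_r,D_w)\ln q.$$

*Proof.* For $D_w\ge D_r$, this is Shannon's converse. Otherwise, apply Lemma 2 to coordinate $i$ conditioned on $V=v$, taking $c$ to be the estimate of that coordinate. Average over $i$ and $v$, and use
$$\sum_{i=1}^J\big(\ln q-H(Y_{k,i}|V)\big)\le J\ln q-H(Y_k|V)=I(Y_k;V).$$
This gives
$$\frac1J\sum_kw_kI(Y_k;V)\ge g-\beta D_w-\mu\beta(D_r-D_w).$$
By (1), $D_w=\lambda d$ and $\mu\beta(D_r-D_w)=g(1-\lambda)$. The right side is thus $\lambda(g-\beta d)$, which equals $\Phi\ln q$ by (4). ∎

For both theorems, we use $K$ *sweeps*, each of which writes submodels $1,\dots,M$ in order. Let $Y_0=W_{1:M}^{[0]}$. Let $Y_k,\hat Y_k\in\mathbf F_q^{ML}$ collect the actual and the uploaded updates of sweep $k$. The $Y_k$ are independent and uniform, and the final model is $Y_0+\sum_{k\ge1}\hat Y_k$.

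### B. Storage Cost: Proof of Theorem 1

Let $\Sigma_k$ be the storage of all the databases after $k$ sweeps, and let $V=(\Sigma_0,\dots,\Sigma_K)$. A sweep depends on the past only through the storage at its start. Hence the joint distribution factors as
$$P(y_0,\sigma_0)\prod_{k=1}^KP_k(y_k,\hat y_k,\sigma_k\mid\sigma_{k-1}).\tag{9}$$
This holds whether or not the writes are blind, and it gives the conditional independence required in Lemma 3.

The queries of a final read are independent of the past. For each submodel, fix the value of the queries that gives the smallest expected distortion. This yields an estimate of the whole model that is a function of $\Sigma_K$ and has expected distortion at most $D_r$. With $r_k=I(Y_k;V)/(ML\ln q)$, Lemma 3 gives
$$\sum_kw_kr_k\ge\Phi.\tag{10}$$

Fix $j\le K$ and a set $\mathcal X$ of $X$ databases. Let $s_n$ be the number of symbols of memory in database $n$. By (9), for $k\le j$ the conditional distribution of $Y_k$ given $V$ depends only on $\Sigma_{0:j}$. Therefore,
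$$\sum_{k=0}^jI(Y_k;V)=\sum_{k=0}^jI(Y_k;\Sigma_{0:j})\le I(Y_{0:j};\Sigma_{0:j})\le(j+1)\sum_{n\notin\mathcal X}s_n\ln q.$$
The first inequality uses the independence of the $Y_k$. The second uses security: the part of $\Sigma_{0:j}$ held by $\mathcal X$ is a function of its view, so it is independent of $Y_{0:j}$. Averaging over $\mathcal X$ gives
$$\frac1{j+1}\sum_{k=0}^jr_k\le\frac{N-X}{N}C_S.\tag{11}$$
Since the weights are nonincreasing, $\sum_kw_kr_k$ is a convex combination of the left sides of (11). By (10), $C_S\ge\frac N{N-X}\Phi$.

Finally, let $0=D_w<D_r$, and consider a scheme with a large finite horizon $K$. It also meets the writing budget $D_w'=qe^{-(K-1)/20}$. Once $K\ge9q+2$ and $D_w'<D_r$, the threshold (2) for this budget is at most $K$. The bound just proved and (3) then give
$$C_S^*(K)\ge\frac N{N-X}\Phi(D_r,D_w')\ge\frac N{N-X}\Big(1-\frac{D_r}{\bar D}-O(Ke^{-K/20})\Big).$$
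Since $\Phi(D_r,0)=1-D_r/\bar D$, this proves the second assertion. Letting $K\to\infty$ proves the first assertion for $K_0=\infty$. ∎

### C. Reading Cost: Proof of Theorem 2

Choose disjoint sets $\mathcal G_0,\dots,\mathcal G_K$, each containing $N-X$ databases. Let $B_{0,n}=S_n^{[0]}$. For $k\ge1$, let $B_{k,n}$ consist of all the messages received by database $n$ in sweep $k$. Set $\hat Y_0=Y_0$. Since the writes are blind, the tuples
$$\Omega_k=(Y_k,\hat Y_k,B_{k,1},\dots,B_{k,N}),\qquad k=0,\dots,K,$$
are independent. Define
$$\Pi=(B_{k,n}:\ 0\le k\le K,\ n\notin\mathcal G_k).$$
The complement of $\mathcal G_k$ has size $X$. By security and the independence of the $\Omega_k$, each $Y_k$ is independent of $\Pi$.

Let $Q^m$ and $A^m$ be the queries and answers of a final read of submodel $m$. Write $Y_k^m$ for the part of $Y_k$ that belongs to this submodel. Conditioned on $(\Pi,Q^m)$, the $\Omega_k$ are still independent. Moreover, $A^m_{\mathcal G_k}$ is then a function of $\Omega_k$ alone, and the answers of databases outside all the groups are constant.

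Hence the $\Omega_k$ are conditionally independent given $V^m=(\Pi,Q^m,A^m)$, and
$$I_{k,m}:=I(Y_k^m;V^m)=I(Y_k^m;A^m_{\mathcal G_k}\mid\Pi,Q^m).$$
Lemma 3 gives
$$\sum_kw_kI_{k,m}\ge L\Phi\ln q\qquad\text{for every }m.\tag{12}$$

We now adapt the recursion of [13, Lemma 4] to each group. Fix $k$, put $\gamma=\min\{1,T/(N-X)\}$, and define
$$H_m=H(A^m_{\mathcal G_k}\mid\Pi,Q^m,Y_k^{1:m-1}).$$
Since $Y_k^m$ is independent of $(\Pi,Q^m,Y_k^{1:m-1})$,
$$H_m\ge I_{k,m}+H(A^m_{\mathcal G_k}\mid\Pi,Q^m,Y_k^{1:m}).\tag{13}$$

Let $m<M$, and let $\mathcal T\subseteq\mathcal G_k$ have size $\min\{T,N-X\}$. The queries are independent of the past, and $A^m_{\mathcal T}$ depends on them only through $Q^m_{\mathcal T}$. By privacy, $Q^m_{\mathcal T}$ and $Q^{m+1}_{\mathcal T}$ have the same distribution. Thus the last term of (13) is at least
$$H(A^m_{\mathcal T}\mid\Pi,Q^m,Y_k^{1:m})=H(A^{m+1}_{\mathcal T}\mid\Pi,Q^{m+1},Y_k^{1:m}).$$
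By Han's inequality, the average of this quantity over $\mathcal T$ is at least $\gamma H_{m+1}$. Iterating (13) gives
$$\sum_{n\in\mathcal G_k}H(A_n^1\mid Q^1)\ge H_1\ge\sum_{m=1}^M\gamma^{m-1}I_{k,m}.$$

Multiply by $w_k$, sum over $k$ and use (12). Then average over all choices of the groups. Each database lies in $\mathcal G_k$ with probability $(N-X)/N$, and $\sum_nH(A_n^1\mid Q^1)\le C_RL\ln q$. We obtain
$$C_R\ge\frac{N}{N-X}\,\Phi(D_r,D_w)\sum_{m=0}^{M-1}\gamma^m.$$
Evaluating the sum gives the lower bound in both cases of Theorem 2. ∎
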